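# Atom Skipping Can Be Learned from a Single Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Plaid Atoms Model (PAM) of Bi and Ji, each group drops each atom of a hidden Dirichlet process with probability $1-p$. A dropped atom never appears in that group's data, so a second group would seem necessary to notice it. We show that one group suffices. Its unordered weights determine both $p$ and the top-level concentration $\gamma$ almost surely, although the growth rate of its number of clusters reveals only $p\gamma$. Two PAM laws are equivalent if they share these parameters and mutually singular otherwise. The proof rests on an exact formula. The logarithms of the small weights approach a point process whose $m$-point intensity has a cusp on the diagonal. The size of the cusp is a rational function of $(p,\gamma)$ that vanishes only at $p=1$. From the cluster sizes of $n$ observations we construct an estimator with error of order $(\log\log n)^{-1/2}$. For $p<1$ this rate is optimal, even for an observer who is told which atoms were skipped.

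*Keywords:* Atom skipping; Hierarchical Dirichlet process; Mutual singularity; Optimal rate; Scale-invariant point process; Stick-breaking.

## 1 Introduction

Bayesian nonparametric (BNP) priors for grouped data let groups share clusters by sharing atoms. Under the hierarchical Dirichlet process (HDP) of Teh et al. (2006), every atom is present in every group. Several later priors remove a random subset of the atoms from each group. Examples are thinned completely random measures (Foti et al., 2013), the Plaid Atoms Model (Bi and Ji, 2023), and the thinned dependent Dirichlet process (D'Angelo et al., 2025).

When two groups are available, removal is visible because atoms of one group are missing from the other. Bi and Ji also put forward their mechanism as a model for a single dataset, the Atom-Skipping Process (ASP). With one dataset and an unobserved list of atoms, there is nothing to compare with. This raises the question of the present paper: *can one group, on its own, reveal that atoms were skipped, and how often?*

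There are three reasons to expect a negative answer.

- Skipping sticks of a Dirichlet process does not change its law.
- Deleting atoms of an HDP and renormalizing gives a law equivalent to that of another HDP (Corollary 2).
- The number of clusters in a PAM group grows at exactly the rate of an HDP with top-level concentration $p\gamma$ (Proposition 1).

For PAM the answer is nevertheless positive. The mass of a skipped atom is passed only to later atoms, and this alters the spacing between weights of similar size. Theorem 1 computes the effect exactly, for correlations of every order. Theorem 2 uses it to classify all PAM and HDP laws up to equivalence. Theorem 3 finds the optimal rate for estimating $(p,\gamma)$ and shows that one group already attains it. To our knowledge, these questions have not been studied for PAM.

Section 2 recalls the models and earlier results. Section 3 constructs a limit process for the small weights, and Section 4 gives its properties and the classification. Section 5 treats inference, and Section 6 closes with a discussion. Proofs are collected in the Appendix.

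## 2 Review of Related Models and Results

Throughout, the base measure $H$ is a fixed non-atomic probability measure on a Polish space. Two laws are *equivalent* if they have the same null sets.

### 2.1 Models Without Skipping

**Review of DP and PYP:** Under the Dirichlet process $\mathrm{DP}(\gamma,H)$, the number $K_n$ of clusters among $n$ draws satisfies $K_n/\log n\to\gamma$ almost surely (Korwar and Hollander, 1973). Different concentrations therefore give singular laws. Pitman–Yor processes (PYP) with a common positive discount are all equivalent (Pitman and Yor, 1997). Thus a parameter can affect a prior without being recoverable from one realization.

**Review of HDP:** Here $G_0\sim\mathrm{DP}(\gamma,H)$ and $G_j\mid G_0\sim\mathrm{DP}(\alpha_0,G_0)$. For a fixed number of groups, the number of clusters grows like $\log\log n$ (Camerlenghi et al., 2019; Bassetti et al., 2020). These are the closest earlier results on what one realization of a hierarchical prior reveals.

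### 2.2 Models With Skipping

**Review of ASP and PAM:** Let $G_0=\sum_k\beta_k\delta_{\phi_k}$, where $\beta_k=\beta_k'\prod_{l<k}(1-\beta_l')$, with independent $\beta_k'\sim\mathrm{Beta}(1,\gamma)$ and $\phi_k\sim H$. Put $t_k=\alpha_0(1-\sum_{l\le k}\beta_l)$ for $k\ge1$. One PAM group is
$$
G=\sum_{k\ge1}\pi_k\delta_{\phi_k},\qquad \pi_k=\xi_kV_k\prod_{l<k}(1-\xi_lV_l),\tag{1}
$$
where, given $(\beta_k,\phi_k)_k$, the variables $\xi_k\sim\mathrm{Bernoulli}(p)$ and $V_k\sim\mathrm{Beta}(\alpha_0\beta_k,t_k)$ are independent. We call the index $k$ *kept* if $\xi_k=1$.

The conditional law of $G$ is the ASP. The model $\mathrm{PAM}(\mathbf p,\alpha_0,\gamma,H)$ consists of $J$ conditionally independent groups, with probabilities $p_1,\dots,p_J\in(0,1]$ and indicators $\xi_{jk}$. It is the HDP when every $p_j=1$. We always integrate out $G_0$, and write
$$
\vartheta=(p,\gamma)\in(0,1]\times(0,\infty),\qquad \tau=p\gamma .
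$$

**Other stick-breaking models:** In the thinned process of D'Angelo et al. (2025), each group is marginally a DP whatever the thinning. More generally, the law of the unordered weights of an i.i.d. stick-breaking scheme determines the stick distribution only up to its mass at zero (Gnedin and Pitman, 2005). Small weights in such schemes have been studied through two-sided stationary extensions (Gnedin et al., 2008; Pitman and Yakubovich, 2019). We borrow this idea, although the sticks in (1) are neither independent nor identically distributed.

## 3 A Limit Process for the Small Weights

### 3.1 Construction

The numbers $t_k$ form a Poisson process on $(0,\alpha_0)$ with intensity $\gamma\,dt/t$ (Ignatov, 1982). Extend it to a Poisson process $\mathcal T$ on $(0,\infty)$, labelled
$$
\cdots>t_{-1}>t_0>\alpha_0>t_1>t_2>\cdots .
$$
Attach to each $t_k$ independent marks $\xi_k\sim\mathrm{Bernoulli}(p)$ and $\varepsilon_k,\varepsilon_k'\sim\mathrm{Exp}(1)$. Writing $x^{\pm}=\max(\pm x,0)$, define
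$$
W_k=\frac{\varepsilon_k'}{t_k}-\frac{\varepsilon_k}{t_{k-1}-t_k},\qquad
S_k=\sum_{l\le k}\xi_lW_l^+,\qquad Z_k=S_{k-1}+|W_k|.\tag{2}
$$
The sums converge because $\mathrm E\sum_{t_l>t}\varepsilon_l'/t_l=\gamma/t$. The limit process is
$$
\mathcal Z=\{Z_k:\ k\in\mathbb Z,\ \xi_k=1\}.
$$
Its law depends only on $\vartheta$ and is invariant under scaling.

### 3.2 Link With PAM

**Proposition 1.** *The pair $(G,\mathcal Z)$ can be constructed so that the following hold almost surely.*

1. *With finitely many exceptions on each side, the positive weights $\pi$ of $G$ can be paired with the points $Z$ of $\mathcal Z\cap(1,\infty)$ so that $\log(1/\pi)=Z+O(\log^2Z)$.*
2. *The number of clusters among $n$ draws from $G$ satisfies $K_n/\log\log n\to p\gamma$.*

**Proposition 2.** *If $p=1$, then $\mathcal Z$ is a Poisson process with intensity $\gamma\,dz/z$.*

Appendix A.1 proves both statements. They suggest that skipping merely thins the Poisson process, in which case only $\tau$ could be learned. The next section shows that this is false.

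## 4 Properties of the Limit Process and of PAM

### 4.1 Cusps of the Correlation Functions

Let $\Delta_m=\{z:0\le z_1\le\dots\le z_m\}$ and $\mathbf 1=(1,\dots,1)$. The $m$-point intensity $\rho_m=\rho_m^\vartheta$ is the density on $\Delta_m$ of the expected number of increasing $m$-tuples in $\mathcal Z$. Derivatives at boundary points of $\Delta_m$ are limits from the interior. The symbol $\Theta$ denotes any compact rectangle in $(0,1]\times(0,\infty)$.

**Lemma 1.** *Every $\rho_m$ exists, and $\rho_1(z)=\tau/z$. For $0<a<b$, the map $\vartheta\mapsto\rho_m^\vartheta$ is Lipschitz from $\Theta$ into $C^2(\Delta_m\cap[a,b]^m)$.*

See Appendix A.2 for the proof. For $m\ge2$, define
$$
D_m=\sum_{i=1}^m c_i\frac{\partial}{\partial z_i},\qquad c_i=(-1)^{i-1}\binom{m-1}{i-1},\qquad
\kappa_m=-\frac{D_m\rho_m(\mathbf 1)}{m!\,\tau^m}.
$$
Since $\sum_ic_i=0$, the number $\kappa_m$ vanishes whenever the symmetric extension of $\rho_m$ is differentiable at $\mathbf 1$. It therefore measures a cusp on the diagonal.

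**Theorem 1.** *For all $m\ge2$, $0<p\le1$ and $\gamma>0$,*
$$
\kappa_m=\frac{(1-p)\,\gamma}{(\gamma+m-1)\prod_{i=1}^m(\gamma+i)}.\tag{3}
$$

Appendix A.3 contains the calculation.

**Remark 1.** For $m=2$, the theorem says that the pair correlation function of the stationary process $\log\mathcal Z$, at distance $d$, equals
$$
\text{constant}+\frac{(1-p)\gamma}{(\gamma+1)^2(\gamma+2)}\,|d|+o(d).
$$
Hence $\mathcal Z$ is Poisson if and only if $p=1$.

Formula (3) can be inverted explicitly. Put $Q_m=\Delta_m\cap[1,2]^m$.

**Corollary 1.** *We have $p=1$ if and only if $\kappa_3=0$, and then $\gamma=\rho_1(1)$. Otherwise, with $R=\kappa_3/\kappa_4$,*
$$
\gamma=\frac{R-7+\sqrt{(R-3)^2-8}}{2},\qquad p=\frac{\rho_1(1)}{\gamma}.
$$
*Moreover, for $\vartheta,\vartheta'\in\Theta$,*
$$
|\vartheta-\vartheta'|\le C_\Theta\sum_{m=1}^4\|\rho_m^\vartheta-\rho_m^{\vartheta'}\|_{C^1(Q_m)}.\tag{4}
$$

The proof follows that of Theorem 1 in Appendix A.3.

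### 4.2 Equivalence and Singularity

We next show that the intensities can be read from a sample. Let $\mathcal F_m$ be the set of functions on $\Delta_m$ that vanish outside $Q_m$ and are 1-Lipschitz for the maximum norm. For $f\in\mathcal F_m$ and a multiset $\mathcal Y\subset[0,\infty)$, set
$$
\Xi_f(u;\mathcal Y)=\sum_y f(e^{-u}y),
$$
where $y$ runs over the $m$-element subsets of $\mathcal Y$, each listed in increasing order.

Suppose that $n$ draws from $G$ have cluster sizes $n_1,\dots,n_{K_n}$. For large $n$, define
$$
\mathcal Y_n=\{\log(n/n_i)\}_i,\qquad L_n=\log\Big(\frac{\log n}{16}\Big),\qquad
\hat\rho_{n,m}(f)=\frac1{L_n}\int_0^{L_n}\Xi_f(u;\mathcal Y_n)\,du .
$$
Write $\rho_m(f)=\int f\rho_m$. Fix a uniformly dense sequence $(f_{m,i})_i$ in $\mathcal F_m$. For $\rho=(\rho_1,\dots,\rho_4)$, put
$$
\|\rho\|_*=\sum_{m=1}^4\sum_{i\ge1}2^{-i}|\rho_m(f_{m,i})|.
$$

**Lemma 2.** *For every $f\in\mathcal F_m$, we have $\hat\rho_{n,m}(f)\to\rho_m(f)$ almost surely. This remains true if $\mathcal Y_n$ is replaced by $\{\log(1/\pi_k):\pi_k>0\}$. In addition, $\|\hat\rho_n-\rho^\vartheta\|_*=O_P(L_n^{-1/2})$.*

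This is shown in Appendix A.4, and leads to the classification.

**Theorem 2.**

1. *There is a Borel function $\Psi$ of the unordered positive weights such that $\Psi(G)=(p,\gamma)$ almost surely, for every $(p,\alpha_0,\gamma)$.*
2. *For every finite $J\ge1$, the laws $\mathrm{PAM}(\mathbf p,\alpha_0,\gamma,H)$ and $\mathrm{PAM}(\mathbf p',\alpha_0',\gamma',H)$ are equivalent if $(\mathbf p,\gamma)=(\mathbf p',\gamma')$, and mutually singular otherwise.*

In particular, one PAM group with $p<1$ is singular with respect to every HDP and every mixture of HDPs. The way in which atoms are skipped is essential, as the next result shows.

**Corollary 2.** *Draw one group from $\mathrm{HDP}(\alpha_0,\gamma,H)$, keep each atom independently with probability $p$, and renormalize. The resulting law is equivalent to that of one group from $\mathrm{HDP}(\alpha_0,p\gamma,H)$.*

Both proofs are in Appendix A.5. Table 1 compares the models.

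| Model | Determined by one realization | Not determined |
|---|---|---|
| DP with skipped sticks | concentration | $p$ |
| HDP | $\gamma$ | $\alpha_0$ |
| HDP with deletion and renormalization | $p\gamma$ | $\alpha_0$, and $p$ given $p\gamma$ |
| PAM | $p$ and $\gamma$ | $\alpha_0$ |

*Table 1: What the random distribution of a single group reveals.*

## 5 Inference on the Skipping Probability

### 5.1 A Rate-Optimal Estimator

Let $\hat\vartheta_n$ minimize
$$
\|\hat\rho_n-\rho^\vartheta\|_*+L_n^{-1/2}\Big(\frac1p+\gamma+\frac1\gamma\Big)\tag{5}
$$
over $(0,1]\times(0,\infty)$. A minimizer exists because the criterion is continuous and has compact sublevel sets. It uses only the cluster sizes of one group and does not require $\alpha_0$.

**Theorem 3.**

1. *For every $(p,\alpha_0,\gamma)$, including $p=1$,*
$$
\hat\vartheta_n-\vartheta=O_P\big((\log\log n)^{-1/2}\big).
$$
2. *Fix $J$ and parameters with $p_1<1$. Draw $n$ observations from each group, and also disclose all $\beta_k$ and $\xi_{jk}$ up to the largest index sampled. For any $v\in\mathbb R^2$, the laws of this information under $(p_1,\gamma)$ and under $(p_1,\gamma)+vL_n^{-1/2}$ are mutually contiguous. Hence, for $v\ne0$, no estimator has error $o_P((\log\log n)^{-1/2})$ under both.*

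Appendix A.6 gives the proof. Thus neither finitely many additional groups nor the skipping indicators improve on the rate available from one group.

### 5.2 Posterior Inference

**Corollary 3.** *Give $(p,\alpha_0,\gamma)$ any prior. Observe draws from $G$, or from a kernel mixture that identifies its mixing measure $G$, such as a Gaussian location mixture with known variance. For prior-almost every parameter, almost surely, the posterior of $(p,\gamma)$ converges to the point mass at the truth, and the posterior probability of $\{p=1\}$ converges to the indicator of that event. For fixed $J$, no estimator of $\alpha_0$ is consistent.*

This is also proved in Appendix A.6. It covers the beta and gamma hyperpriors of Bi and Ji, as well as priors that give positive probability to the HDP.

## 6 Discussion

Skipping in PAM was designed to control how groups share clusters. It also changes the marginal law of each group in a way that no HDP can imitate. This separates PAM from the two other removal schemes in Table 1, for which one group cannot determine the thinning probability.

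Theorem 3 also limits what can be expected in practice. The effective sample size for $p$ is of order $\log\log n$ for any procedure and any fixed number of groups. The prior on $p$ should therefore be expected to matter even in very large datasets.

Some questions remain. The upper bound in Theorem 3 assumes observed cluster labels, and we have not proved a rate for kernel mixtures. The lower bound does not cover the boundary $p=1$. Corollary 3 holds for almost every parameter, and posterior consistency at every parameter would need a further argument.

## References

Arratia, R. (1998). On the central role of scale invariant Poisson processes on $(0,\infty)$. In *Microsurveys in Discrete Probability*. arXiv:1611.05572.

Bassetti, F., Casarin, R. and Rossini, L. (2020). Hierarchical species sampling models. *Bayesian Analysis* 15, 809–838.

Bi, D. and Ji, Y. (2023). A class of dependent random distributions based on atom skipping. arXiv:2304.14954.

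Camerlenghi, F., Lijoi, A., Orbanz, P. and Prünster, I. (2019). Distribution theory for hierarchical processes. *Annals of Statistics* 47, 67–92.

D'Angelo, L., Nipoti, B. and Ongaro, A. (2025). Dependent Dirichlet processes via thinning. arXiv:2506.18223.

Doob, J. L. (1949). Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, 23–27.

Foti, N., Futoma, J., Rockmore, D. and Williamson, S. (2013). A unifying representation for a class of dependent random measures. *AISTATS*.

Gnedin, A., Iksanov, A. and Roesler, U. (2008). Small parts in the Bernoulli sieve. *DMTCS Proceedings* AI.

Gnedin, A. and Pitman, J. (2005). Regenerative partition structures. *Electronic Journal of Combinatorics* 11(2). arXiv:math/0408071.

Ignatov, Ts. (1982). On a constant arising in the asymptotic theory of symmetric groups, and on Poisson–Dirichlet measures. *Theory of Probability and Its Applications* 27, 136–147.

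Korwar, R. M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. *Annals of Probability* 1, 705–711.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Pitman, J. and Yakubovich, Y. (2019). Gaps and interleaving of point processes in sampling from a residual allocation model. *Bernoulli* 25, 3623–3651.

Pitman, J. and Yor, M. (1997). The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* 25, 855–900.

Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. *Journal of the American Statistical Association* 101, 1566–1581.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

## Appendix

### A.1 Proof of Propositions 1 and 2

**Scaled steps.** Put $U_k=t_k/t_{k-1}$, $\omega_k=t_kW_k$, $\zeta_k=\xi_k\omega_k^+$ and $X_k=t_kS_k$. Then
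$$
X_k=U_kX_{k-1}+\zeta_k,\qquad t_kZ_k=U_kX_{k-1}+|\omega_k|.\tag{A.1}
$$
For $k\ne1$, the *steps* $(U_k,\xi_k,\omega_k)$ are independent copies of a triple $(U,\xi,\omega)$ with $U\sim\mathrm{Beta}(\gamma,1)$. Given $U$, the variable $\omega=\varepsilon'-\varepsilon U/(1-U)$ has density
$$
(1-U)e^{-w}\quad(w>0),\qquad (1-U)e^{w(1-U)/U}\quad(w<0).\tag{A.2}
$$
Thus $|\omega|$ has a bounded density and $\mathrm E|\omega|^{1/2}<\infty$. Also $\sup_k\mathrm EX_k<\infty$, since $X_k\le\sum_{l\le k}\varepsilon_l't_k/t_l$. The Borel–Cantelli lemma gives $\log(t_kZ_k)=O(\log|k|)$. Since $\log t_k\sim-k/\gamma$, almost surely
$$
\frac{\log Z_k}{k}\to\frac1\gamma\qquad(|k|\to\infty).\tag{A.3}
$$

Call $k$ a *rise* if $\xi_k=1$ and $W_k>0$. For $k\ne1$, rises occur independently with probability $p/(\gamma+1)$. At a rise, $Z_k=S_k$. For a kept index $k$, let $k^*$ be the preceding rise if $k$ is a rise, and let $k^*=k$ otherwise. Then $k\mapsto k^*$ is a bijection of the kept indices, $k^*/k\to1$, and
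$$
S_{k-1}+W_k^-=Z_{k^*}.\tag{A.4}
$$
Since $S_k$ is the value of $Z$ at the last rise up to $k$, we also have $\log S_k\sim k/\gamma$.

**Coupling.** A $\mathrm{Gamma}(a)$ variable has the law of $\Gamma e^{-\varepsilon/a}$, where $\Gamma\sim\mathrm{Gamma}(1+a)$ is independent of $\varepsilon$. We may therefore construct the sticks by
$$
\frac{V_k}{1-V_k}=\frac{\Gamma_k\,e^{-\varepsilon_k/(\alpha_0\beta_k)}}{\Gamma_k'\,e^{-\varepsilon_k'/t_k}},
$$
with conditionally independent gamma variables whose shapes lie in $[1,1+\alpha_0]$. Their logarithms are $O(\log k)$ almost surely. For $k\ge2$ we have $\alpha_0\beta_k=t_{k-1}-t_k$, so
$$
-\log V_k=W_k^-+O(\log k),\qquad -\log(1-V_k)=W_k^++O(\log k).
$$
Summing and using (A.4) gives
$$
-\log\prod_{l\le k}(1-\xi_lV_l)=S_k+O(k\log k),\qquad
-\log\pi_k=Z_{k^*}+O(k\log k),\tag{A.5}
$$
the latter for kept $k$. Together with (A.3), this proves part 1 of Proposition 1.

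**Number of clusters.** By (A.3), (A.5) and the law of large numbers for $\xi_k$, we have $\#\{k:\pi_k\ge n^{-a}\}\sim\tau\log\log n$ for each $a>0$. We also have $\sum_k\sqrt{\pi_k}<\infty$.

Condition on $G$. The probability that $n$ draws miss some atom of weight at least $n^{-1/2}$ is at most $\sqrt n\,e^{-\sqrt n}$. The probability that they hit an atom of weight below $n^{-6}$ is at most $n^{-2}\sum_k\sqrt{\pi_k}$. Both bounds are summable in $n$, which proves part 2.

**The case $p=1$.** Given $\mathcal T$, let $A_k$ be independent exponential variables with rates $t_{k-1}-t_k$. Put $B_k=\min_{l>k}A_l$, which has rate $t_k$. By lack of memory, $B_k-A_k$ is independent of $B_{k-1}=\min(A_k,B_k)$, and hence of all earlier differences. We may thus take $W_k=B_k-A_k$. Then $S_k=B_k$ and $S_{k-1}+W_k^-=A_k$, so (A.4) gives $\mathcal Z=\{A_k\}$.

The scale-invariant spacing lemma states that the set of spacings of a Poisson process with intensity $\gamma\,dt/t$ is again such a process (Arratia, 1998, Section 20). Inverting the points and multiplying them by independent standard exponential variables preserves this law. This proves Proposition 2. ∎

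### A.2 Proof of Lemma 1

**Integral equations.** Start the construction (2) at a point $s$ with $S=0$, using only the steps below $s$. For $s=1$, let $h_m$ be the $m$-point intensity of the resulting process, with $h_0=1$. Let $g_m$ be the part due to tuples that contain the point of the first step. For general $s$, these functions become $s^mh_m(sz)$ and $s^mg_m(sz)$.

Suppose the first step is kept. If it is a rise, its point lies below all later points and shifts them. Otherwise its point can have any rank and shifts nothing. Write $z_{-i}$ for $z$ with coordinate $i$ removed. By (A.2), $g_m=g_m^++g_m^-$, where the superscripts label these two cases:
$$
\begin{aligned}
g_m^+(z)&=p\,\mathrm E\big[U^m(1-U)e^{-Uz_1}h_{m-1}\big(U(z_{-1}-z_1\mathbf 1)\big)\big],\\
g_m^-(z)&=p\sum_{i=1}^m\mathrm E\big[U^m(1-U)e^{-(1-U)z_i}h_{m-1}(Uz_{-i})\big].
\end{aligned}\tag{A.6}
$$
Sorting tuples by their earliest step gives $h_m=\sum_{k\ge0}\mathcal K_m^kg_m$, where
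$$
\begin{aligned}
\mathcal K_qf(z)&=\mathrm E\big[U^qf(Uz-\zeta\mathbf 1);\ \zeta\le Uz_1\big]\\
&=\mathrm E\Big[U^q(1-p+pU)f(Uz)+pU^q(1-U)\int_0^{Uz_1}e^{-w}f(Uz-w\mathbf 1)\,dw\Big].
\end{aligned}\tag{A.7}
$$
These decompositions also show, by induction on $m$, that the densities exist.

By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), an expected sum over the points $s\in\mathcal T$ equals the integral, against $\gamma\,ds/s$, of the expectation with an independently marked point added at $s$. The steps above and below this added point are i.i.d. By (A.1), the value of $S$ there is $X/s$, where
$$
X\overset d=\sum_{k\ge1}\zeta_kU_1\cdots U_{k-1}\tag{A.8}
$$
is built from i.i.d. steps and is independent of the steps below $s$. By Minkowski's inequality, each moment of $X$ is bounded on $\Theta$. Sorting tuples by their earliest step once more,
$$
\rho_m(z)=\gamma\,\mathrm E\int_{X/z_1}^\infty s^{m-1}g_m(sz-X\mathbf 1)\,ds.\tag{A.9}
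$$
Since $\int_0^\infty g_1=p$, we obtain $\rho_1(z)=\tau/z$.

**Bounds for $g_m$.** Fix $0<\delta<\min(1/2,\inf_\Theta\gamma)$. The density $\gamma u^{\gamma-1}$ of $U$ and its derivative in $\gamma$ are bounded in absolute value by $Cu^{\delta-1}$ on $\Theta$.

For a continuous function $f$ on $\Delta_m$, put $\|f\|_a=\sup_z(1+z_1)^a|f(z)|$. Let $\mathcal B_a$ be the Banach space of $C^3$ functions with norm $\max_{|\sigma|\le3}\|\partial^\sigma f\|_{a+|\sigma|}$. We prove by induction on $m\ge1$ that

- $g_m^+$ and $g_m^-$ are Lipschitz maps from $\Theta$ into $\mathcal B_{m+\delta}$;
- $h_m$ is a Lipschitz map from $\Theta$ into $\mathcal B_{m-\delta}$.

For fixed $k\ge0$ and all $y\ge0$,
$$
\int_0^1u^{k+\delta-1}e^{-uy}du\le \frac C{(1+y)^{k+\delta}},\qquad
\int_0^1(1-u)^{k+1}e^{-(1-u)y}du\le \frac C{(1+y)^{k+2}}.\tag{A.10}
$$
A derivative of order $r$ of the integrand of $g_m^+$ is at most $CU^{m+r}e^{-Uz_1}$. The first inequality gives the decay exponent $m+r+\delta$.

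For $g_m^-$, suppose that $k$ of the $r$ derivatives fall on the exponential. The resulting term is
$$
\pm U(1-U)^{k+1}e^{-(1-U)z_i}\cdot U^q(\partial^\sigma h_{m-1})(Uz_{-i}),\qquad q=m-1+r-k.
$$
Since $1+Uz_1\ge U(1+z_1)$, the induction hypothesis bounds the second factor by $C(1+z_1)^{-q+\delta}$. For $m=1$ this bound is immediate from $h_0=1$. The second inequality in (A.10) gives the exponent $m+r+1-\delta\ge m+r+\delta$.

Both expressions in (A.6) are linear in $h_{m-1}$ and in $p\gamma u^{\gamma-1}$. The same bounds therefore give Lipschitz dependence on $\vartheta$.

**Bounds for $h_m$.** Let $\Pi_k=U_1\cdots U_k$, and let $X^{(k)}$ follow the recursion (A.1) from $X^{(0)}=0$, with i.i.d. steps. Then $X^{(k)}$ is stochastically smaller than $X$, and
$$
\mathcal K_q^kf(z)=\mathrm E\big[\Pi_k^qf(\Pi_kz-X^{(k)}\mathbf 1);\ X^{(k)}\le\Pi_kz_1\big].
$$
On this event, $1+z_1\le\Pi_k^{-1}(1+X^{(k)})(1+\Pi_kz_1-X^{(k)})$. For $q\ge1$, the operator norm with respect to $\|\cdot\|_{q-\delta}$ thus satisfies
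$$
\|\mathcal K_q^k\|\le\mathrm E\big[\Pi_k^\delta(1+X^{(k)})^q\big]\le C\Big(\frac\gamma{\gamma+2\delta}\Big)^{k/2},\tag{A.11}
$$
by the Cauchy–Schwarz inequality. Differentiating (A.7) gives
$$
\partial_i\mathcal K_qf(z)=\mathcal K_{q+1}\partial_if(z)+1_{\{i=1\}}\,p\,\mathrm E\big[U^{q+1}(1-U)e^{-Uz_1}f\big(U(z-z_1\mathbf 1)\big)\big].\tag{A.12}
$$
Hence, for $|\sigma|=r$, the function $\partial^\sigma\mathcal K_mf$ equals $\mathcal K_{m+r}\partial^\sigma f$ plus terms like the last one in (A.12). These terms have the factor $U^{m+r}$ and involve derivatives of $f$ of order below $r$. They are controlled by the first inequality in (A.10).

So $\mathcal K_m$ acts on the derivatives of $f\in\mathcal B_{m-\delta}$ through a triangular matrix of bounded operators. By (A.11), the diagonal entries have spectral radius below one. The same is then true of $\mathcal K_m$ on $\mathcal B_{m-\delta}$, and the series $h_m=\sum_k\mathcal K_m^kg_m$ converges in that space.

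By (A.7) and the bound $Cu^{\delta-1}$, each entry of the matrix is Lipschitz in $\vartheta$. The resolvent identity and compactness of $\Theta$ show that $(I-\mathcal K_m)^{-1}$ is Lipschitz as well. This completes the induction.

**Regularity of $\rho_m$.** Substituting $s=(X+y)/z_1$ in (A.9) gives $\rho_m(z)=\gamma\,\mathrm E\,\Phi(X,z)$, where
$$
\Phi(x,z)=z_1^{-m}\int_0^\infty(x+y)^{m-1}g_m\big((x+y)z/z_1-x\mathbf 1\big)\,dy .
$$
The first coordinate of the argument of $g_m$ is $y$. Take $z\in\Delta_m\cap[a,b]^m$ and differentiate at most three times in $(x,z)$. A term in which $g_m$ is differentiated $r$ times is bounded by
$$
C(1+x+y)^{m-1+r}(1+y)^{-m-r-\delta}\le C(1+x)^{m+2}(1+y)^{-1-\delta}.
$$
Thus all these derivatives of $\Phi$, and their Lipschitz constants in $\vartheta$, are at most $C(1+x)^{m+2}$.

It remains to control the dependence of the law of $X$ on $\vartheta$. Let $|\varphi'(x)|\le(1+x)^A$. In (A.8), change the laws of the pairs $(U_k,\zeta_k)$ from $\vartheta$ to $\vartheta'$ one at a time. Write $X=X'+\Pi_{k-1}(\zeta_k+U_kX'')$, where $X'$ depends on earlier pairs and $X''$ on later ones. Then
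$$
|\varphi(X)-\varphi(X')|\le\Pi_{k-1}(1+X')^A(1+X'')^{A+1}(1+\zeta_k)^{A+1}.
$$
The two laws of the $k$th pair differ by $O(|\vartheta-\vartheta'|)$ in total variation weighted by $(1+\zeta)^{A+1}$. The moments of $X'$ and $X''$ are uniformly bounded, and $\mathrm E\,\Pi_{k-1}^2$ decays geometrically. Summing over $k$ shows that $\mathrm E\,\varphi(X)$ changes by $O(|\vartheta-\vartheta'|)$. Applying this to $\varphi=\partial_z^\sigma\Phi(\cdot,z)$ with $|\sigma|\le2$ proves the lemma. ∎

### A.3 Proof of Theorem 1 and Corollary 1

**Moments and values at the origin.** Let $Y=UX+\varepsilon$, with $U$, $X$ and $\varepsilon\sim\mathrm{Exp}(1)$ independent. Define
$$
M_j=\mathrm EX^j,\qquad \mu_j=\tau\,\mathrm E[(1-U)Y^j],\qquad \eta_j=h_j(0),
$$
$$
\nu_j=p\,\mathrm E[U^j(1-U)]=\frac{\tau}{(\gamma+j)(\gamma+j+1)},\qquad P_j=j(\gamma+j+1)+\tau .
$$
Given $U$, the variable $\zeta$ is standard exponential with probability $p(1-U)$ and zero otherwise. Integration by parts gives $\mathrm E(a+\varepsilon)^j=a^j+j\,\mathrm E(a+\varepsilon)^{j-1}$. Since $X\overset d=UX+\zeta$, for $j\ge1$ we get
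$$
M_j=\frac{\gamma}{\gamma+j}M_j+\frac j\gamma\mu_{j-1},\qquad \mu_j=j\mu_{j-1}+\gamma\nu_jM_j .
$$
Therefore
$$
\gamma M_j=(\gamma+j)\mu_{j-1},\qquad \mu_j=\frac{P_j}{\gamma+j+1}\,\mu_{j-1},\qquad\mu_0=\frac\tau{\gamma+1}.\tag{A.13}
$$
By (A.7), every continuous $f$ satisfies
$$
f(0)-\mathcal K_jf(0)=\Big(\frac j{\gamma+j}+\nu_j\Big)f(0)=\frac{\nu_jP_j}{\tau}f(0).\tag{A.14}
$$
Also $g_j(0)=(j+1)\nu_j\eta_{j-1}$ by (A.6). Evaluating $h_j=g_j+\mathcal K_jh_j$ at zero and using (A.13), we find
$$
P_j\eta_j=\tau(j+1)\eta_{j-1},\qquad \mu_j\eta_j=\frac{(j+1)!\,\tau^{j+1}}{\prod_{i=1}^{j+1}(\gamma+i)}.\tag{A.15}
$$

From now on put $j=m-1$. The coefficients of $D_m$ satisfy
$$
c_1=1,\qquad\sum_ic_i=0,\qquad (m-l)c_l+l\,c_{l+1}=0\quad(1\le l<m).\tag{A.16}
$$
Split (A.9) as $\rho_m=\rho_m^++\rho_m^-$ according to (A.6). The bounds in Appendix A.2 justify differentiating under the integrals.

**The term $\rho_m^-$.** We first show that $D_mg_m^-(y\mathbf 1)=0$ for every $y\ge0$. The derivatives of the exponentials cancel because $\sum_ic_i=0$. The $l$th coordinate of $z_{-i}$ equals $z_l$ for $m-l$ values of $i$, and equals $z_{l+1}$ for $l$ values. So $\partial_lh_{m-1}$ appears with the coefficient $(m-l)c_l+lc_{l+1}=0$.

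Only the lower limit of the integral in (A.9) then contributes, and
$$
D_m\rho_m^-(\mathbf 1)=\gamma M_m\,g_m^-(0)=m\gamma M_m\nu_m\eta_j.\tag{A.17}
$$

**The term $\rho_m^+$.** Substituting $Usz_1=UX+w$ in (A.9) gives
$$
\rho_m^+(z)=\tau z_1^{-m}\,\mathrm E\big[(1-U)Y^{j}\,h_j\big(Y(z_{-1}/z_1-\mathbf 1)\big)\big].
$$
Put $w_l=c_{l+1}-1$ and $\nabla=\sum_{l=1}^jw_l\partial_l$. Then
$$
D_m\rho_m^+(\mathbf 1)=-m\mu_j\eta_j+\mu_m\nabla h_j(0).\tag{A.18}
$$
Note that $w_1=\sum_lw_l=-m$.

We compute $\nabla g_j(0)$ from (A.6). The derivatives of the exponentials contribute
$$
p\,\mathrm E\big[U^j(1-U)\{mU+m(1-U)\}\big]\eta_{j-1}=m\nu_j\eta_{j-1}.
$$
For $1\le l<j$, the derivative $\partial_lh_{j-1}(0)$ appears with the coefficient $\nu_m$ times
$$
(w_{l+1}-w_1)+(j-l)w_l+l\,w_{l+1}=(m-l-1)c_{l+1}+(l+1)c_{l+2}=0,
$$
by (A.16). Hence $\nabla g_j(0)=m\nu_j\eta_{j-1}$.

Now apply $\nabla$ to $h_j=g_j+\mathcal K_jh_j$ at zero. By (A.12) and (A.14),
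$$
\frac{\nu_mP_m}{\tau}\,\nabla h_j(0)=m\nu_j\eta_{j-1}-m\nu_m\eta_j .
$$
By (A.13), $\tau\mu_m/(\nu_mP_m)=(\gamma+m)\mu_j=\gamma M_m$. Therefore
$$
\mu_m\nabla h_j(0)=m\gamma M_m(\nu_j\eta_{j-1}-\nu_m\eta_j).\tag{A.19}
$$

**The sum.** Adding (A.17) and (A.18), and using (A.19) and (A.15),
$$
D_m\rho_m(\mathbf 1)=m(\gamma+m)\mu_j\nu_j\eta_{j-1}-m\mu_j\eta_j
=\mu_j\eta_j\Big(\frac{P_j}{\gamma+j}-m\Big)=\mu_j\eta_j\,\frac{\tau-\gamma}{\gamma+j}.
$$
Inserting the value of $\mu_j\eta_j$ from (A.15) proves (3). ∎

**Proof of Corollary 1.** For $p<1$, formula (3) gives
$$
R=\frac{(\gamma+3)(\gamma+4)}{\gamma+2}=\gamma+5+\frac2{\gamma+2}.
$$
Its derivative in $\gamma$ exceeds $1/2$, and solving for $\gamma$ gives the stated expression. Thus the smooth map $(\tau,\gamma)\mapsto(\tau,\kappa_3,\kappa_4)$ is injective on $\{0<\tau\le\gamma\}$.

Its differential is also injective. For $\tau<\gamma$ this follows from $\partial_\gamma R>0$. At $\tau=\gamma$ it follows from $\partial_\gamma\kappa_3>0$, with $\tau$ held fixed. The inverse is therefore Lipschitz on the image of any compact set, which gives (4). ∎

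### A.4 Proof of Lemma 2

Write $\Xi(u)=\Xi_f(u;\mathcal Z)$ and $N(u)=\#(\mathcal Z\cap[e^u/2,4e^u])$. Both are stationary in $u$. We have $\mathrm E\,\Xi(0)=\rho_m(f)$ and $|\Xi(u)|\le N(u)^m$. By Lemma 1, $N(0)$ has moments of all orders. All constants below are uniform over $f\in\mathcal F_m$.

**Averages of the limit process.** For $r\ge1$, let $\Xi^r$ be the value of $\Xi(0)$ after setting $\xi_k=0$ whenever $[t_k,t_{k-1}]\not\subset[e^{-2r},e^{2r}]$. It depends only on the marked points in that interval. Consider the following events:

1. $\mathcal T$ meets $[e^r,e^{2r}]$.
2. $\sum_{t_k>e^r}\varepsilon_k'/t_k\le e^{-r/2}$.
3. Every kept $k$ with $Z_k\in[1/2,4]$ has $t_k\in[e^{-r},e^r]$.

The first fails with probability $e^{-\gamma r}$. By Markov's inequality, the second fails with probability at most $\gamma e^{-r/2}$. By the Mecke formula and (A.1), the third fails with probability at most
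$$
\tau\log8\cdot\Pr\big(|\log(UX+|\omega|)|>r-\log4\big).
$$
This decays exponentially, because $|\omega|$ has a bounded density and $\mathrm E(X+|\omega|)^{1/2}<\infty$. So all three events hold with probability at least $1-Ce^{-cr}$.

When they hold, the modification removes no point of $[1/2,4]$ and moves the remaining points by at most $e^{-r/2}$. Hence $|\Xi(0)-\Xi^r|\le e^{-r/2}N(0)^m$. Let $\tilde\Xi^r$ be $\Xi^r$ truncated at $\pm e^{cr/4}$. Comparing it with the same truncation of $\Xi(0)$ gives
$$
\|\Xi(0)-\tilde\Xi^r\|_2\le e^{-cr/4}\|N(0)^{2m}\|_2+e^{-r/2}\|N(0)^m\|_2+Ce^{-cr/4}.
$$
For $r=|u|/5$, the corresponding approximations of $\Xi(0)$ and $\Xi(u)$ are independent. Thus $\mathrm{Cov}(\Xi(0),\Xi(u))$ decays exponentially, and
$$
\mathrm{Var}\Big(\frac1L\int_0^L\Xi(u)\,du\Big)\le\frac CL.\tag{A.20}
$$
By Birkhoff's theorem these averages converge almost surely. By (A.20) their limit is $\rho_m(f)$.

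**Passage to the sample.** Condition on $G$. By Chernoff's bound, every atom with $\pi\ge n^{-1/2}$ has empirical frequency in $[\pi/2,2\pi]$, except with probability at most $2\sqrt n\,e^{-\sqrt n/8}$. For large $n$, the probability that some lighter atom has frequency at least $n^{-1/4}$ is at most
$$
\sum_{\pi_k<n^{-1/2}}(en^{1/4}\pi_k)^{n^{3/4}}\le en^{1/4}(en^{-1/4})^{n^{3/4}-1}.
$$
Both bounds are summable. So almost surely, for all large $n$, the numbers $\log(n/n_i)$ and $\log(1/\pi)$ of an atom differ by at most $\log2$ whenever either is at most $\frac14\log n=4e^{L_n}$.

Combine this with Proposition 1. There is a finite random $u_0$ such that, for all large $n$,
$$
|\Xi_f(u;\mathcal Y_n)-\Xi(u)|\le e^{-u/2}N(u)^m\qquad(u_0\le u\le L_n).
$$
The integral of the right side over $(0,\infty)$ has finite mean. On $[0,u_0]$, both terms are bounded uniformly in $f$ and in large $n$. Therefore, almost surely and uniformly in $f$,
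$$
\hat\rho_{n,m}(f)=\frac1{L_n}\int_0^{L_n}\Xi(u)\,du+O(L_n^{-1}).
$$
The same comparison applies to the true weights, without the sampling step. This proves the two almost sure statements. Summing the standard deviation bounds from (A.20) with weights $2^{-i}$ proves the last statement. ∎

### A.5 Proof of Theorem 2 and Corollary 2

**Singularity.** By Lemma 2, the numbers $\rho_m(f_{m,i})$ are almost sure limits of Borel functions of the unordered weights. They determine the continuous functions $\rho_m$ on $Q_m$, and hence $\vartheta$ by Corollary 1. The map from $\vartheta$ to these numbers is continuous and injective on a $\sigma$-compact space, so its inverse is Borel. This defines $\Psi$.

If $(\mathbf p,\gamma)\ne(\mathbf p',\gamma')$, then $\Psi(G_j)$ takes different constant values under the two laws for some $j$. The laws are therefore singular.

**Equivalence.** Suppose the laws differ only in $\alpha_0$. The indicators and locations have the same law under both and are independent of the sticks. It suffices to compare the laws of $(V_{jk})_{j,k}$.

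Fix $k$. Given $(\beta_l)_{l\le k}$, the first $k$ sticks of the $J$ groups have a strictly positive joint density. Also $t_k$ has a positive density on $(0,\alpha_0)$. So the law of $(t_k,(V_{jl})_{j\le J,l\le k})$ is equivalent to Lebesgue measure on $(0,\alpha_0)\times(0,1)^{Jk}$. Given this vector, the law of the later sticks depends only on $t_k$ and $\gamma$.

Consequently, if an event $A$ concerning the sticks is null under $\alpha_0$, then $A\cap\{t_k<\alpha_0\}$ is null under $\alpha_0'$. Since $t_k\to0$, the event $A$ is null under $\alpha_0'$. Exchanging $\alpha_0$ and $\alpha_0'$ proves equivalence. ∎

**Proof of Corollary 2.** Assume $p<1$. The measure $\sum_k\beta_k\delta_{(\xi_k,\phi_k)}$ is a DP on the product of $\{0,1\}$ with the sample space. Hence $\sum_k\xi_k\beta_k\delta_{\phi_k}=BG_0'$, where $B\sim\mathrm{Beta}(p\gamma,(1-p)\gamma)$ is independent of $G_0'\sim\mathrm{DP}(p\gamma,H)$.

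Given these, the renormalized group has law $\mathrm{DP}(\alpha_0B,G_0')$. Its marginal law is thus a mixture of the laws $\mathrm{HDP}(\alpha_0B,p\gamma,H)$. By Theorem 2, each of them is equivalent to $\mathrm{HDP}(\alpha_0,p\gamma,H)$. ∎

### A.6 Proof of Theorem 3 and Corollary 3

**Upper bound.** On $\prod_{m\le4}C^1(Q_m)$, the functional $\|\cdot\|_*$ is a norm dominated by the $C^1$ norm. Bounded sets in $C^2$ are relatively compact in $C^1$. Ehrling's lemma therefore gives, for each $a>0$, a constant $C_a$ such that
$$
\|\rho\|_{C^1}\le a\|\rho\|_{C^2}+C_a\|\rho\|_* .
$$
Apply this to $\rho^\vartheta-\rho^{\vartheta'}$. Bound the left side from below by (4), and the $C^2$ norm from above by Lemma 1. For small enough $a$, we obtain
$$
|\vartheta-\vartheta'|\le C_\Theta'\|\rho^\vartheta-\rho^{\vartheta'}\|_*\qquad(\vartheta,\vartheta'\in\Theta).\tag{A.21}
$$

By Lemma 2, the criterion (5) is $O_P(L_n^{-1/2})$ at the true $\vartheta$, and hence also at $\hat\vartheta_n$. Its second term shows that $\hat\vartheta_n$ lies in a fixed compact rectangle with probability arbitrarily close to one. Its first term and the triangle inequality give $\|\rho^{\hat\vartheta_n}-\rho^\vartheta\|_*=O_P(L_n^{-1/2})$. Now (A.21) proves part 1.

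**Lower bound.** Put $k_n=\lceil2\gamma L_n\rceil$. Under the unperturbed parameter, $\log S_{k_n}\sim2\log\log n$ in each group. By (A.5), the mass left after $k_n$ sticks is $o(1/n)$ almost surely. So the event $A_n$ that all sampled indices are at most $k_n$ has probability tending to one.

Consider the record consisting of $(\beta_k',\phi_k,\xi_{jk},V_{jk})$ for $j\le J$ and $k\le k_n$, together with the sampled indices truncated at $k_n+1$. Its likelihood depends on $(p_1,\gamma)$ only through the $k_n$ i.i.d. pairs $(\xi_{1k},\beta_k')$. For $p_1<1$, these pairs come from a regular exponential family. Perturbations of order $k_n^{-1/2}$ therefore give mutually contiguous laws of the record (van der Vaart, 1998, Chapters 6 and 7).

The event $A_n$ is determined by the record, so its probability tends to one under both sequences. On $A_n$, all disclosed information is a function of the record. This proves the stated contiguity. An estimator with error $o_P(L_n^{-1/2})$ under both sequences would separate them with probability tending to one, which contiguity excludes. ∎

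**Proof of Corollary 3.** An infinite sample determines its sampling distribution, and hence $G$ by identifiability. This dependence is measurable because an injective Borel map between Polish spaces has a Borel inverse. By Theorem 2, $(p,\gamma)$ is then almost surely a measurable function of the infinite sample. Martingale convergence gives both posterior statements, as in Doob (1949).

Finally, a consistent estimator of $\alpha_0$ would, along a subsequence, converge almost surely to different limits under two equivalent laws. This is impossible. ∎
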